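\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\lmax}{L_{\max}}
\newcommand{\lmin}{L_{\min}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\slack}{\mathrm{slack}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mtw}{\textsc{Orient-MTW}}
\newcommand{\Solve}{\textsc{Solve}}
\newcommand{\Wide}{\textsc{Wide}}
\newcommand{\Pool}{\textsc{Pool}}
\newcommand{\Narrow}{\textsc{Narrow}}

\title{Approximation Algorithms for Orienteering\\ with $k$ Time Windows per Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In orienteering with multiple time windows, each vertex of an $n$-vertex
graph, directed or undirected, has at most $k$ windows. We seek a walk that
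serves as many distinct vertices as possible, each during one of its windows.
Keeping one window per vertex loses a factor of $k$, and Chekuri and Korula
asked in 2007 whether this loss can be reduced. We show that in both of their
bounds that are independent of $n$, the factor $k$ can be replaced by an
\emph{additive} $O(\log k)$, and that this dependence on $k$ is optimal.

Let $\lmax$ and $\lmin$ be the extreme window lengths, let $L=\lmax/\lmin$, and
let $\alpha=O(1)$ be the ratio for orienteering without windows. We prove the
following.
\begin{itemize}
\item An $O(\alpha\log L+\log k)$ approximation when the endpoints of the walk
are free.
\item An $O(\alpha\log\lmax+\log k)$ approximation with fixed endpoints, when
windows begin and end at integers.
\item NP-hardness of approximation within $\Omega(\log k)$ for every large fixed
$k$, even on trees with unit windows.
\end{itemize}
The algorithms are randomized. They run in polynomial time for all
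$k\le 2^{(\log n)^{1/4}}$, and for larger $k$ the time grows by a factor
quasi-polynomial in $k$. The same upper and lower bounds of order $\log k$ hold
for finding a walk with the most labels in a digraph in which each label occurs
at most $k$ times.
\end{abstract}

\section{Introduction}

An instance of orienteering with multiple time windows, or \mtw, consists of a
graph $G=(V,E)$ with $n$ vertices and nonnegative rational edge lengths, and at
most $k$ closed time intervals, called windows, for each vertex. A walk moves at
unit speed and may wait. It \emph{serves} $v$ if it is at $v$ during a window of
$v$, and its reward is the number of distinct vertices served. With \emph{fixed
endpoints}, the walk leaves $s$ at time $0$ and must reach $t$ by time $T$. With
\emph{free endpoints}, it may start and stop anywhere. We write $\lmax$ and
$\lmin$ for the largest and smallest window lengths, and $L=\lmax/\lmin$ when
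$\lmin>0$. Logarithms are binary, and are taken to be at least $1$ in
approximation ratios.

Let $\alpha$ be the approximation ratio for point-to-point orienteering with
vertex weights and no windows. It is a constant in undirected graphs
\cite{BBCM,CKP} and, by recent work of Zhao and Xiao \cite{ZX}, in directed
graphs. For $k=1$, Chekuri and Korula \cite{CK} gave an $O(\alpha\log L)$
approximation for free endpoints and an $O(\alpha\log\lmax)$ approximation for
integer windows. Their paper ends by asking whether $k$ windows must cost a
further factor of $k$.

In terms of $n$, much is now known. For one window the ratio is
$O(\varphi(n))$, where $\varphi(n)=\sqrt{\log n/\log\log n}$ \cite{ZX}. For any
number of windows, Belgi and Nutov \cite{BN} obtain $O(\log n)$. These results
do not determine the cost of $k$ itself. If each customer offers $k$ one-hour
slots and the endpoints are free, the best guarantee has been
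$O(\min\{k,\log n\})$. We know of no earlier ratio that is $o(k)$ and
independent of $n$, even when every window is a single instant.
Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & Earlier \cite{CK,ZX,BN} & This paper\\ \hline
Equal lengths, free endpoints & $O(\min\{k,\log n\})$ & $O(\log k)$\\ \hline
Free endpoints & $O(\min\{k\log L,\,k\varphi(n),\,\log n\})$ & $O(\log k+\log L)$\\ \hline
Integer windows & $O(\min\{k\log\lmax,\,k\varphi(n),\,\log n\})$ & $O(\log k+\log\lmax)$\\ \hline
\end{tabular}
\caption{Polynomial-time ratios for $k\le 2^{(\log n)^{1/4}}$, using
$\alpha=O(1)$. The new algorithms are randomized.}\label{tab}
\end{table}

\noindent{\bf Results:} Let $\beta$ be the ratio achievable with fixed endpoints
when each vertex has one window and all windows have equal length. Currently
$\beta=O(\varphi(n))$ \cite{ZX}.

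\begin{theorem}\label{thm:main}
In directed and undirected graphs, \mtw\ has randomized algorithms with the
following ratios in expectation:
\begin{itemize}
\item[(a)] $O(\alpha\log L+\log k)$ if the endpoints are free;
\item[(b)] $O(\alpha\log\lmax+\log k)$ if all windows begin and end at integers,
with fixed or free endpoints and arbitrary edge lengths;
\item[(c)] $O(\beta+\alpha\log L+\log k)$ if the endpoints are fixed.
\end{itemize}
For $k\le 2^{(\log n)^{1/4}}$ the running time is polynomial, with an exponent
independent of $k$ and $L$. For arbitrary $k$ it is a polynomial times
$2^{O(\log^7k)}$.
\end{theorem}

\begin{theorem}\label{thm:labels}
Suppose the nodes of a digraph carry sets of labels, with $n$ labels in all and
each label on at most $k$ nodes. The largest number of distinct labels on a walk
has a randomized $O(\log k)$ approximation, with the running time of
Theorem~\ref{thm:main}.
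\end{theorem}

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that, for every sufficiently large fixed $k$, it
is NP-hard to approximate \mtw\ within $c\log k$. This holds on undirected trees
with integer windows of length $1$, for fixed or free endpoints. It also holds
for the problem of Theorem~\ref{thm:labels} on acyclic digraphs.
\end{theorem}

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold for
fixed $k$ is $\Theta(\log k)$ for bounded $L$ with free endpoints, for integer
windows of bounded length, and for labeled walks. Theorem~\ref{thm:labels} also
gives an $O(\log k)$ approximation for the repetition-free longest common
subsequence of two strings with at most $k$ occurrences of each symbol: order
the matching pairs of positions, and label each pair by its symbol. Adi et
al.\ \cite{Adi} gave ratio $k$ for this problem. The exponent in our running
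time is very large, and we do not claim that the dependence on $L$ is optimal.

The difficulty lies in the running time. If we recursively guess midpoints of
the optimal walk, a linear program over all sequences of guesses gives
$O(\log k)$, but it has size $n^{\Theta(\log n)}$. We use two ideas to avoid
this. First, we cut at random points that merely lie close to the optimal walk
in the reachability order. This lets a program of polynomial size make so much
progress that about $(\log\log n)^{O(1)}$ nested programs suffice. Second, we
prevent the sizes of these programs from multiplying. We solve each subproblem
repeatedly, forbidding vertices already used. Either the average of the answers
is as good as the optimum and uses every vertex so rarely that it fits into any
surrounding solution, or the optimum passes often through a small known set of
vertices. In the second case that set supplies new cut points, at an amortized
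cost of $O(1)$ guessed bits each.

\medskip\noindent{\bf Related Work:} Recursive guessing of midpoints comes from
Chekuri and P\'al \cite{CP}. Linear programs with constraints conditioned on
such guesses appear in \cite{BLR,RZ}. Our second-moment analysis is in the
spirit of Garg, Konjevod and Ravi \cite{GKR}, whose loss on trees is logarithmic
in the group size. The algorithm of \cite{BN} instead searches over revisable
histories. We borrow the shifting of a schedule from Frederickson and Wittman
\cite{FW}, and the saving of time by skipping segments from
\cite{BBCM,Blum,FS}. The random cut points are reminiscent of Fineman's pivots
\cite{Fin}, and their analysis telescopes logarithms of neighborhood sizes as in
\cite{FRT}.

Garg, Khanna and Kumar \cite{GKK} proved $\Omega(\log\log n/\log\log\log n)$
hardness for multiple windows on trees, unless NP has quasi-polynomial
algorithms. Our reduction adapts the recursive construction of Halperin and
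Krauthgamer \cite{HK}; nested time blocks on a tree are also used in \cite{ZX}.
Labeled paths in acyclic digraphs were studied in \cite{CNV}.

\section{Preliminaries and General Techniques}

Let $d$ denote shortest-path distance. A \emph{point} is a pair $p=(v,\theta)$,
with time $\tau(p)=\theta$. Write $(u,\theta)\preceq(v,\theta')$ if
$\theta+d(u,v)\le\theta'$. This relation is transitive. Put $p_0=(s,0)$ and
$q_0=(t,T)$, and assume $p_0\preceq q_0$. A \emph{schedule} is a chain of points
between $p_0$ and $q_0$, at distinct vertices, each inside a window of its
vertex. It is \emph{loose} if each of its points $(v,\theta)$ satisfies
\[ d(s,v)+10\le\theta\le T-d(v,t)-10 . \]
For free endpoints we add artificial vertices $s,t$, with zero-length arcs out
of $s$ and into $t$, and place all windows inside $[10,T-10]$ by translating
time and choosing $T$. Every schedule is then loose. The orienteering subroutine
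will only be run on the original graph.

Until Section~\ref{sec:together} we assume that every window has length at least
$32$, and that for each $v$ at most $W$ integers lie within distance $1$ of the
windows of $v$. Let $\Lambda=2^h$ be the least power of two that exceeds a large
absolute constant and satisfies $8nW\Lambda^2+3\le2^\Lambda$. Thus
$\log n\le\Lambda=O(\log nW)$. Most of the paper proves the following.

\begin{theorem}\label{thm:core}
Under these assumptions, a randomized algorithm finds a schedule whose expected
size is $\Omega(1/(\alpha+\log W))$ times that of the largest loose schedule.
Its running time is polynomial if $\log W\le\Lambda^{0.3}$, and is a polynomial
times $2^{O(\log^7W)}$ otherwise.
\end{theorem}

\subsection{The General Framework}

Put $\delta=1/(8\Lambda^2)$. An \emph{event} of $v$ is a point $(v,\theta)$ such
that $\theta$ is a multiple of $\delta$ in a window of $v$. Each vertex has at
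most $W/\delta$ events. A \emph{piece} is a pair $p\preceq q$, where $p$ is an
event or $p_0$, and $q$ is an event or $q_0$. It is \emph{long} if
$\tau(q)-\tau(p)\ge1$. Let $E(p,q)$ be the set of events $x$ with
$p\preceq x\preceq q$ and $\tau(p)<\tau(x)<\tau(q)$. \emph{Splitting} the piece
at a \emph{pivot} $x\in E(p,q)$ gives the pieces $(p,x)$ and $(x,q)$. Their
event sets are disjoint subsets of $E(p,q)$.

The analysis compares the algorithm with the following \emph{reference
schedule}.

\begin{lemma}\label{lem:ref}
There is a schedule $r_1\preceq\dots\preceq r_N$, with $r_a=(v_a,t_a)$, at least
a quarter as large as any loose schedule. Its positions $1,\dots,N$ are
partitioned into intervals, called \emph{runs}, so that the following hold,
where $\slack(a,b)=t_b-t_a-d(v_a,v_b)$.
\begin{itemize}
\item[(i)] No $t_a$ is a multiple of $\delta$, and $[t_a-6,t_a+6]$ lies in a
window of $v_a$.
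\item[(ii)] If $a<b$ lie in one run $\rho$, then $(b-a)/|\rho|\le\slack(a,b)\le4$.
\item[(iii)] If $a<b$ lie in different runs, then $\slack(a,b)\ge2$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a largest loose schedule. Keep either the visits in the first halves of
their windows, delayed by $8$, or the others, advanced by $8$, whichever are
more numerous. Each visit is now at least $8$ from both ends of its window.

Slack is nonnegative, and $\slack(a,c)\ge\slack(a,b)+\slack(b,c)$ for $a<b<c$.
From left to right, cut the schedule into maximal runs whose first and last
visits have slack at most $3$. The first visits of consecutive runs have slack
more than $3$. Keep the odd runs or the even runs, whichever hold more visits.
Visits in different kept runs then have slack more than $3$. Delay the $j$th
visit of each kept run $\rho$ by $j/|\rho|$, which gives (ii) and (iii). A
suitable common delay of less than $1$ gives (i). No visit moved by more than
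$10$, so the chain still lies between $p_0$ and $q_0$.
\end{proof}

For an event $x$, let $\lo(x)$ be the last position $a$ with $r_a\preceq x$, or
$0$ if there is none. Let $\hi(x)$ be the first position $a$ with
$x\preceq r_a$, or $N+1$ if there is none. Both are monotone along $\preceq$,
and $\lo(x)<\hi(x)$ by (i). The \emph{width} of $x$ is
$\omega(x)=\hi(x)-\lo(x)-1$. We set $(\lo,\hi)=(0,1)$ at $p_0$ and $(N,N+1)$ at
$q_0$.

The piece $(p,q)$ \emph{contains} the positions
$I=\{a:\hi(p)\le a\le\lo(q)\}$, and its \emph{size} is $m=|I|$. A split at $x$
divides $I$ between the two new pieces, except for at most $\omega(x)$
positions. We often use the fact that $x\in E(p,q)$ whenever
$\lo(x),\hi(x)\in I$. A piece is classified by the first of the following that
applies.
\begin{itemize}
\item It is \emph{simple} if $I$ is empty or lies in one run.
\item It is \emph{tiny} if $m\le|\rho|/8$ for some run $\rho$ that meets $I$.
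\item It is \emph{thin} if $m<\omega(p)$ or $m<\omega(q)$.
\item Otherwise it is \emph{regular}.
\end{itemize}

\begin{lemma}\label{lem:reg}
A regular piece is long, has $m\ge2$, and satisfies the following.
\begin{itemize}
\item[(i)] Each $x\in E(p,q)$ has $\lo(x)\ge\min I-m-1$ and
$\hi(x)\le\max I+m+1$. In particular $\omega(x)\le3m$.
\item[(ii)] For each $a\in I$ there are events $a^-,a^+$ of $v_a$ with
\[ a-1-m/\Lambda^2\le\lo(a^-)<\hi(a^-)\le a\le\lo(a^+)<\hi(a^+)\le a+1+m/\Lambda^2 . \]
\end{itemize}
\end{lemma}
\begin{proof}
The piece meets two runs, so it is long and $m\ge2$. Part (i) follows from
$\lo(x)\ge\lo(p)$, $\hi(x)\le\hi(q)$ and $\omega(p),\omega(q)\le m$. For (ii),
round $t_a$ down and up to multiples of $\delta$. Then $r_a\preceq a^+$, and
$a^+\preceq r_b$ whenever $b>a$ and $\slack(a,b)\ge\delta$. The run of $a$ has
fewer than $8m$ positions. By Lemma~\ref{lem:ref}, this inequality therefore
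holds once $b-a\ge8m\delta=m/\Lambda^2$. The argument for $a^-$ is symmetric.
\end{proof}

A \emph{route} for $(p,q)$ is a chain of points from $p$ to $q$, some of which
are \emph{credited}. A credited point must lie in a window of its vertex. In
general a route may credit a vertex several times.

\begin{lemma}\label{lem:direct}
Given a piece and weights $c_v\ge0$, we can find in polynomial time a route that
credits each vertex at most once. If the piece is simple, the credited weight is
at least $\frac1\alpha\sum_{a\in I}c_{v_a}$.
\end{lemma}
\begin{proof}
Try every pair of events $(u,\theta_1),(u',\theta_2)$. Let $\theta$ be the
earliest time at least $\theta_1$ with $p\preceq(u,\theta)$, and let $\theta'$
be the latest time at most $\theta_2$ with $(u',\theta')\preceq q$. Skip the
pair unless these exist and $\theta+d(u,u')\le\theta'$. Call $v$ safe if
$[\theta+d(u,v),\theta'-d(v,u')]$ is nonempty and lies in a window of $v$. Run
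orienteering from $u$ to $u'$ with budget $\theta'-\theta$, giving weight only
to safe vertices. When started at time $\theta$, the resulting walk serves every
safe vertex on it. Return the best route found, or a route with no credits if
there is none.

For a nonempty simple piece, consider the pair obtained by rounding the first
visit of $I$ down and the last one up. For $a\in I$, the interval above contains
$t_a$ and has length at most $4+2\delta$. So $v_a$ is safe. The reference
schedule visits all these vertices within the budget.
\end{proof}

\subsection{A linear program for combining routes}

A \emph{plan} for $(p,q)$ is an efficiently samplable distribution over its
routes. Let $X_v$ be the number of times that $v$ is credited. The plan has
\emph{vector} $y_v=\alpha\,\Ex X_v$ and \emph{value} $|y|=\sum_vy_v$.

Let $\kappa_v$ count the integers in $[\tau(p),\tau(q))$ that lie within
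distance $1$ of a window of $v$. This count is at most $W$ and is additive under
splitting. If a route for a \emph{long} piece credits $v$, then $\kappa_v\ge1$.
Put $\rk_v=1+\log\kappa_v$, or $\rk_v=0$ if $\kappa_v=0$. A plan is \emph{sound}
if, for every $v$, we have $y_v\le2$ and
\begin{equation}\label{eq:sound}
\Ex X_v^2\le(1+4\,\rk_v/\alpha)\,\Ex X_v .
\end{equation}
Since $\Pr[X_v\ge1]\ge(\Ex X_v)^2/\Ex X_v^2$, the expected number of distinct
vertices credited by a sound plan is at least
\begin{equation}\label{eq:round}
|y|/(\alpha+4+4\log W).
\end{equation}

Fix a set $A\subseteq V$ of available vertices. A \emph{formula} for a piece is
a finite list of options. It always includes the \emph{direct option}. If the
piece is long, it may also include options of two other kinds:
\begin{itemize}
\item a \emph{spread plan}, that is, a sound plan that credits only vertices of
$A$ and has $y_v\le1/W$ for all $v$;
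\item a \emph{split}, consisting of a pivot and a formula for each of the two
resulting pieces.
\end{itemize}
A formula is thus a tree, and we call its subformulas \emph{nodes}. A
\emph{selection} chooses one option at the root, and continues at both children
if that option is a split. Its value is the total value of the chosen plans,
plus $|\{a\in I:v_a\in A\}|$ for each simple piece at which it chooses the
direct option.

\begin{lemma}\label{lem:lp}
In time polynomial in the sizes of the formula and the event set, we can find a
sound plan that credits only vertices of $A$. Its value is at least that of any
selection minus $2^{-\Lambda}$, and its vector has entries of $O(\Lambda)$ bits.
\end{lemma}
\begin{proof}
Replace each direct option by one option for every route that credits distinct
vertices of $A$. The vector $y^o$ of such an option $o$ is $\alpha$ times the
indicator of the credited set. Routes and spread plans are called terminal.
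Introduce $\lambda_o\ge0$ for each option, and let $\lambda_F$ be the sum over
the options of node $F$. Require $\lambda_F=1$ at the root, and
$\lambda_F=\lambda_o$ for both children $F$ of a split $o$. Maximize
$\sum_{o\text{ terminal}}\lambda_o|y^o|$ subject to
\begin{equation}\label{eq:cap}
\sum_{o\text{ terminal, at or below }F}\lambda_o\,y^o_v\le2\lambda_F
\qquad\text{for all }F\text{ and }v .
\end{equation}

\emph{Rounding.} At $F$, choose $o$ with probability $\lambda_o/\lambda_F$, and
treat the children of a split independently. We show by induction that the plan
at every node with $\lambda_F>0$ is sound. Constraint~(\ref{eq:cap}) gives
$y_v\le2$. Inequality~(\ref{eq:sound}) holds for terminal options and is
preserved by mixtures. For a split, let $X',X''$ be the counts of $v$ in the two
children, where the first child has the smaller $\kappa_v$. Then
\[ \Ex(X'+X'')^2\le\Ex X'^2+\Ex X''^2+(4/\alpha)\,\Ex X' . \]
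If the parent has $\kappa_v=0$, then $v$ is never credited, because the parent
is long. Otherwise the rank of the first child is at least one less than that of
the parent, and the rank of the second is no larger than that of the parent.
This gives~(\ref{eq:sound}).

\emph{Solving.} Consider the \emph{ideal} program, in which the route columns at
each node are replaced by the zero column and, at a simple piece, the indicator
of $\{v_a:a\in I\}\cap A$. Every selection is feasible in it. Indeed, the chosen
indicators have disjoint supports. The chosen spread plans belong to long pieces
with disjoint ranges $[\tau(p),\tau(q))$, so at most $W$ of them credit a given
vertex. Each of the two kinds therefore contributes at most $1$
to~(\ref{eq:cap}).

We do not know the ideal columns, but can use approximate separation in the dual
as in \cite{CV}. For a direct column $y$ at $F$, the dual constraint has the
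form $\sum_vc_vy_v\le\pi_F$, where $c$ and $\pi_F$ depend on the dual variables.
Apply Lemma~\ref{lem:direct} to the positive weights $c_v$ with $v\in A$,
crediting no other vertex. If the returned column satisfies its constraint, so
does the ideal column. Run the ellipsoid method with this test and binary search
on the objective. Whenever it accepts a dual point, that point bounds the ideal
optimum from above. Hence the polynomially many generated columns support a
solution within $2^{-\Lambda-1}$ of the ideal optimum, or better.

Finally round each $y_v$ down to a multiple of $2^{-2\Lambda-1}$, by cancelling
all credits to $v$ with a suitable probability. This scales both sides
of~(\ref{eq:sound}) equally.
\end{proof}

\section{The Algorithms}

We first describe the algorithm for Theorem~\ref{thm:core} and analyze its two
kinds of splits. We then deduce Theorems~\ref{thm:main} and~\ref{thm:labels},
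and finally prove Theorem~\ref{thm:hard}.

\subsection{An $O(\alpha+\log W)$-approximation}

Assume $\log W\le\Lambda^{0.3}$. The other case is treated in
Section~\ref{sec:count}. Put
\[ M=3W,\qquad w=MW/\delta,\qquad b=\lceil\log(2M+2\Lambda^2)\rceil . \]
The \emph{price} of the $j$th item of a list is $3+\lceil2\log j\rceil$. In any
list, the numbers $2^{-\text{price}}$ sum to less than $1/4$. Fix one uniformly
random order $\pi$ of all events.

The algorithm consists of four procedures. \Solve\ returns a plan, and the other
three return formulas for the set $A$ of the enclosing call to \Solve. Every
node has the direct option, and a piece that is not long has no other. Any step
that requires a call with a negative budget is omitted. The constants $C_0,C_1$
are fixed below.

\begin{description}
\item[$\Solve(p,q,A,B)$.] List $p$, $q$, and then $E(p,q)$ in the order $\pi$.
For each long piece $(p',q')$ whose endpoints are on this list, with prices $c'$
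and $c''$, compute $\Pool(p',q',B-c'-c'')$ \emph{once}. Build
$\Wide(p,q,C_0\Lambda)$ and apply Lemma~\ref{lem:lp} to it.

\item[$\Wide(p,q,C)$.] Include a copy of the options of the \Pool\ formula
computed for $(p,q)$, if there is one. List $E(p,q)$ in the order $\pi$. For
each $x$ on the list, with price $c$, include the split into $\Wide(p,x,C-c)$
and $\Wide(x,q,C-c)$.

\item[$\Pool(p,q,B)$.] For $j=1,\dots,M$, let
\[ A_j=\Big\{v\in A:\sum_{i<j}y^i_v<1\Big\},\qquad y^j=\Solve(p,q,A_j,B-b). \]
Include the uniform mixture $\bar y$ of these plans as an option. Define the
\emph{pool} $P=\{v\in A:\sum_jy^j_v\ge1\}$. Include all options of $\Lambda^2$
independent copies of $\Narrow(p,q,P,B-b)$.

\item[$\Narrow(p,q,P,B)$.] Include the options of $\Pool(p,q,B-2)$. List the
events in $E(p,q)$ that belong to vertices of $P$, in a new uniformly random
order. For each $x$ on the list, with price $c$, include the split into
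$\Narrow(p,x,P,B-c)$ and $\Narrow(x,q,P,B-c)$.
\end{description}

We sample a route from $\Solve(p_0,q_0,V,C_1\Lambda)$ and return it. We call $B$
the \emph{main} budget and $C$ the \emph{local} budget. Since $y^j_v\le2$, we
have $\sum_jy^j_v<3$, so $\bar y$ is indeed a spread plan. Also
\begin{equation}\label{eq:pool}
|P|\le M|\bar y|\qquad\text{and}\qquad A\setminus P\subseteq A_j\ \text{ for all }j .
\end{equation}

\begin{lemma}
The algorithm runs in polynomial time.
\end{lemma}
\begin{proof}
Consider an invocation of \Solve, \Pool\ or \Narrow\ with budget $B$. Sum
$2^{B'}$ over the budgets $B'$ of its immediate calls to these three procedures.
The sum is at most $\frac1{16}2^B$, $\frac122^B$ and $\frac342^B$, respectively.
By induction it causes at most $4\cdot2^B$ such invocations, including itself.
Similarly, each call to \Solve\ builds at most $2\cdot2^{C_0\Lambda}$ \Wide\
nodes. Every formula therefore has size $2^{O(\Lambda)}$, even after copying.
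Finally, $\log W\le\Lambda^{0.3}$ implies $\Lambda=O(\log n)$.
\end{proof}

For the analysis we describe a selection in the outermost call to \Solve, and in
some of the calls below it. These selections form the \emph{reference tree}. The
pieces of this tree that contain position $a$ form the \emph{path of $a$}. We
take the direct option and stop whenever the piece is not regular, or the next
move needs more of the main budget than remains. The other moves are described
in the next two subsections.

\subsection{Splitting without a pool}

For a position $a$ and real $r\ge0$, let $\cN(a,r)$ be the set of events $x$
with $\lo(x)\ge a-r$ and $\hi(x)\le a+1+r$. Put
$f(a,r)=\log(1+|\cN(a,r)|)\in[0,\Lambda]$. We assume that $\pi$ has the
following property.
\begin{itemize}
\item[(R1)] Whenever $\emptyset\ne\cN(a,r)\subseteq E(p,q)$, the first member of
$\cN(a,r)$ has index at most $4\Lambda|E(p,q)|/|\cN(a,r)|$ in $E(p,q)$.
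\end{itemize}
There are at most $2^{4\Lambda}$ such pairs of sets, and each fails with
probability at most $e^{1-4\Lambda}$. So (R1) holds with probability at least
$3/4$.

\medskip\noindent\emph{A wide step.} At a \Wide\ node with a regular piece,
define
\[ \Delta_i=\frac1m\sum_{a\in I}\big(f(a,2m)-f(a,4^{-i}m)\big). \]
The \emph{class} of the step is the least $i\in\{24,\dots,h-1\}$ with
$\Delta_{i+1}>2^{-i}\Lambda$, or $h$ if there is none. For this class,
$\Delta_i=O(2^{-i}\Lambda)$. This follows from minimality if $i>24$, and from
$\Delta_i\le\Lambda$ if $i=24$.

At least $m/4$ positions have index between $m/4$ and $3m/4$ within $I$. Choose
one of them, $a$, whose summand in $\Delta_i$ is at most $4\Delta_i$. The set
$\cN=\cN(a,4^{-i}m)$ contains $a^+$, since $4^{-i}\ge\Lambda^{-2}$. Each of its
members has $\lo$ and $\hi$ in $I$, so $\cN\subseteq E(p,q)$. By
Lemma~\ref{lem:reg}(i), $E(p,q)\subseteq\cN(a,2m)$. Hence
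\begin{equation}\label{eq:ratio}
\log\big(|E(p,q)|/|\cN|\big)\le4\Delta_i+1 .
\end{equation}
We split at the first member of $\cN$ in the order $\pi$. By (R1), its price is
$O(2^{-i}\Lambda+h)$. Its width is at most $2\cdot4^{-i}m$, and we call this
bound its \emph{allowance}. Both new pieces have size at most $4m/5$.

Let $g(a)$ be the sum of $2^{-i}/i^2$ over all wide steps on the path of $a$,
where $i$ is the class of the step.

\begin{lemma}\label{lem:pot}
$\sum_ag(a)\le300N$.
\end{lemma}
\begin{proof}
Define
\[ \Phi(a,m)=\log m+\sum_{j\ge1}j^{-2}f\big(a,2m(4/5)^{j-1}\big). \]
It is nondecreasing in $m$ and lies in $[0,3\Lambda]$ for $1\le m\le N$.
Consider a step of class $i$. In $\Phi(a,m)-\Phi(a,4m/5)$, keep the first $10i$
differences in the sum and bound their coefficients below by $(10i)^{-2}$. Since
$2(4/5)^{10i}\le4^{-i-1}$, we get
\[ \frac1m\sum_{a\in I}\big(\Phi(a,m)-\Phi(a,4m/5)\big)
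\ge\log\frac54+\frac{\Delta_{i+1}}{100i^2}\ge\frac{2^{-i}\Lambda}{100i^2}. \]
The last inequality uses the definition of the class if $i<h$, and
$2^{-h}\Lambda=1$ if $i=h$. On the path of $a$, the size falls by a factor of at
least $5/4$ from each wide step to the next. So the decreases of $\Phi(a,\cdot)$
sum to at most $3\Lambda$. Summing over $a$ proves the lemma.
\end{proof}

\noindent\emph{Ending a phase.} The wide steps in one call to \Solve\ form a
\emph{phase}, which begins with a step at the root of that call. Consider a
regular piece produced during the phase, and those of its endpoints that are
pivots of this phase. If its size is at most the allowance of one of them, we
\emph{abandon} it and take the direct option. Otherwise its \emph{level} $j$ is
the least class among these endpoints. If the path to the piece has at least
$\nu_j=\lceil2^j/j^3\rceil$ steps of class $j$ in this phase, the phase
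\emph{finishes} there and we pass to the \Pool\ options. If not, we take another
wide step.

\begin{lemma}\label{lem:phase}
For a suitable constant $C_0$, the local budget never runs out. At most
$h^5g(a)$ phases finish on the path of $a$, and passing to \Pool\ at their ends
costs $O(\Lambda(1+g(a)))$ of the main budget in total.
\end{lemma}
\begin{proof}
Follow one path within a phase. Sizes fall by a factor of at least $5/4$ per
step, so a pivot of class $j$ is an endpoint of at most $7j$ pieces that exceed
its allowance. A piece of level $j$ at which the phase continues has one of the
first $\nu_j$ pivots of class $j$ as an endpoint. There are thus at most
$7j\nu_j$ such pieces, each produced by a step of class at least $j$. Including
the last step, the total price is at most
\[ O(\Lambda)+\sum_{j\le h}7j\nu_j\cdot O(2^{-j}\Lambda+h)=O(\Lambda). \]
This fixes $C_0$.

Suppose a phase starts at $(p,q)$ and finishes at a piece $(p',q')$ of level $j$
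that contains $a$. It contributes at least $\nu_j2^{-j}/j^2\ge j^{-5}$ to
$g(a)$, which gives the second claim. Each of $p',q'$ is an endpoint of $(p,q)$,
or was chosen by a step of class at least $j$ at a piece whose event set
includes $E(p',q')$. Apply (R1) in $E(p,q)$, together with~(\ref{eq:ratio}). The
two prices in the list of \Solve\ sum to
\[ O\Big(\log\frac{|E(p,q)|}{|E(p',q')|}+2^{-j}\Lambda+h\Big). \]
Here $E(p',q')\ne\emptyset$, because the piece is regular. Along the path of
$a$, the logarithms sum to at most $\Lambda$. The other terms sum to
$O(\Lambda g(a))$, since $2^{-j}\Lambda+h=O(\Lambda j^{-5})$ for $j\le h$.
\end{proof}

\subsection{Splitting along a pool}

Put $\eps=1/(3000h^5)$. Suppose the reference tree reaches \Pool\ at a regular
piece with positions $I$, and let $Z=\{a\in I:v_a\in P\}$. There are three
cases.
\begin{enumerate}
\item If $|\bar y|\ge|I|$, select $\bar y$ and stop.
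\item Otherwise, if $|Z|<\eps|I|$, select $\bar y$. Continue the reference tree
inside a call $\Solve(p,q,A_j,\cdot)$ of least value $|y^j|$. Note that
$|\bar y|\ge|y^j|$.
\item Otherwise, perform a \emph{round}, described next, in one of the copies of
\Narrow.
\end{enumerate}

We define and analyze a round as though the budget were unlimited, drawing
random lists as needed. The reference tree uses the part that it can afford. We
write $J$ both for a piece in the round and for its set of positions. Let $e(J)$
be the length of its list in \Narrow. An event on this list is \emph{sharp} if
its width is at most $|J|/\Lambda^2$. Let $e^*(J)$ count the sharp events.
By~(\ref{eq:pool}) and the failure of case 1, $e(I)\le w|I|$.

Call $J$ \emph{live} if it is regular and $|Z\cap J|\ge\eps|J|/2$. Then
\begin{equation}\label{eq:sharp}
e^*(J)\ge|Z\cap J|\ge\eps|J|/2 .
\end{equation}
To see this, take $a^+$ for each $a\in Z\cap J$ of index at most $|J|/2$ in $J$,
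and $a^-$ for the others. By Lemma~\ref{lem:reg}(ii), these events have $\lo$
and $\hi$ in $J$ and are sharp. They belong to distinct vertices.

A sharp event is \emph{central} if at most $\frac34e^*(J)$ sharp events have
strictly earlier times and at most $\frac34e^*(J)$ have strictly later times. At
least half of the sharp events are central. We always split at the first central
event on the list. An event that is sharp for a child is sharp for its parent,
so each child $J'$ has $e^*(J')\le\frac34e^*(J)$.

Such a split is cheap unless sharp events are scarce. Define
\[ D=\lceil\log_{4/3}(48w\Lambda^2/\eps^2)\rceil,\qquad
u_0=\lceil\log(16w/\eps^2)\rceil , \]
both of which are $O(\log w)$. A \emph{burst} begins when we split a piece with
$e^*(J)<e(J)/2$ and no burst is in progress on the path to it. On each path it
consists of this split and the next $D-1$. A piece is \emph{active} if it is
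live, $e(J)\le8w|J|/\eps$, and fewer than $u_0$ bursts have been completed on
the path to it in this round. The first piece $I$ is active. We split every
active piece. At a regular piece that is not active, we \emph{exit} the round
and pass to the \Pool\ options of that \Narrow\ node. The round is finite, since
$e^*$ decreases and is positive on live pieces.

\begin{lemma}\label{lem:exit}
At least $\eps|I|/4$ positions of $I$ lie in no exit piece.
\end{lemma}
\begin{proof}
Suppose a burst begins at $J$ and is completed at a live piece $J'$.
By~(\ref{eq:sharp}),
\[ \eps|J'|/2\le(3/4)^De^*(J)\le(3/4)^D\cdot8w|J|/\eps , \]
so $|J'|\le|J|/(3\Lambda^2)$. By Lemma~\ref{lem:reg}(i), every event on the list
of $J'$ is sharp for $J$. The values $e(J')$ over all such $J'$ therefore sum to
at most $e^*(J)<e(J)/2$. By induction on $u$, the live pieces at which a $u$th
burst is completed have total list length at most $2^{-u}w|I|$.

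By~(\ref{eq:sharp}), the live pieces that exit after $u_0$ bursts thus have
total size at most $(2/\eps)2^{-u_0}w|I|\le\eps|I|/8$. The exit pieces with
$e(J)>8w|J|/\eps$ have total size at most $\eps|I|/8$, since their lists are
disjoint. The remaining exit pieces are not live, and contain at most
$\eps|I|/2$ positions of $Z$. Since $|Z|\ge\eps|I|$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:price}
For $a\in I$, let $J_a$ be the last active piece containing $a$, and let $c(a)$
be the total price of the splits of active pieces containing $a$. With
probability at least $1/2$,
\begin{equation}\label{eq:price}
\sum_{a\in I}c(a)\le O(1)\sum_{a\in I}\Big(\log\frac{|I|}{|J_a|}+\log^3w\Big).
\end{equation}
\end{lemma}
\begin{proof}
In a random list, the index of the first central event is independent of its
identity and has mean at most $2e(J)/e^*(J)$. Condition on the identities of all
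pivots, which determine the pieces of the round. A split outside a burst has
expected price $O(1)$. Every split has expected price $O(\log w)$, because
active pieces have $e/e^*\le16w/\eps^2$. A path has at most $u_0D=O(\log^2w)$
splits inside bursts. By~(\ref{eq:sharp}), the path of $a$ has at most
$1+\log_{4/3}(2w|I|/(\eps|J_a|))$ splits altogether. Now apply Markov's
inequality under the conditioning.
\end{proof}

There are $2^{O(\Lambda)}$ invocations of \Pool. Each draws its $\Lambda^2$
independent copies after $P$ and $\bar y$ are determined. So the following holds
with probability at least $3/4$.
\begin{itemize}
\item[(R2)] Every invocation of \Pool\ on a regular piece that falls under case
3 has a copy satisfying~(\ref{eq:price}).
\end{itemize}
The reference tree always uses such a copy.

\subsection{Counting the lost positions}\label{sec:count}

Assume (R1) and (R2), which hold together with probability at least $1/2$.

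\begin{lemma}\label{lem:budget}
For a suitable constant $C_1$, the pieces at which the main budget runs out
contain at most $N/10$ positions.
\end{lemma}
\begin{proof}
Charge each position with all subtractions from the main budget on its path,
including a final one that cannot be afforded. A position that lies in no exit
piece of a round enters no later round. By Lemma~\ref{lem:exit}, the initial
sizes of all rounds therefore sum to at most $4N/\eps$. Each visit to \Pool\
follows a round or a finished phase. By Lemmas~\ref{lem:pot}
and~\ref{lem:phase}, the sizes at these visits sum to $O(h^5N)$.

The ends of phases contribute $O(\Lambda N)$ to the total charge, by the same
two lemmas. The subtractions of $b$ and $2$ contribute $O(h^5N\log w)$. On the
path of $a$, the terms $\log(|I|/|J_a|)$ in~(\ref{eq:price}) sum to at most
$\log N$, because each later round starts inside $J_a$. So the splits in rounds
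contribute $O(\Lambda N+h^5N\log^3w)$. Since $\log w=O(\Lambda^{0.3})$ and
$h=\log\Lambda$, the total is at most $C_2\Lambda N$, for a constant $C_2$
independent of $C_1$. A position that runs out of budget has charge more than
$C_1\Lambda$. Take $C_1=10C_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Call a position \emph{kept} if its path ends at a simple piece or in case 1, and
it never belongs to $Z$ in case 2. Every other position is counted in the
following list.
\begin{itemize}
\item \emph{Tiny pieces.} A tiny piece contains the first or last position of
the run $\rho$ that makes it tiny. So each run accounts for at most two such
pieces, each of size at most $|\rho|/8$. The total is at most $N/4$.

\item \emph{Wide pivots.} Charge a pivot for the positions omitted by its split,
and for any adjacent piece that is thin or abandoned because of it. There is at
most one such piece on each side, so a step of class $i$ is charged at most
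$6\cdot4^{-i}m$. By Lemma~\ref{lem:pot}, the total is at most
$1800N\max_{i\ge24}i^22^{-i}\le N/10$.

\item \emph{Pivots in rounds.} In the same way, a split of $J$ is charged at
most $3|J|/\Lambda^2$. A path has at most $C_1\Lambda$ such splits. The total is
at most $3C_1N/\Lambda\le N/10$.

\item \emph{Case 2.} Each occurrence on the path of $a$ follows a different
finished phase. The total size of the sets $Z$ is therefore at most
$\eps h^5\sum_ag(a)\le N/10$.

\item \emph{The main budget.} Lemma~\ref{lem:budget} bounds this loss by $N/10$.
\end{itemize}
At least $0.35N$ positions are kept. By~(\ref{eq:pool}), the vertex of a kept
position is available in every call on its path. Apply Lemma~\ref{lem:lp} from
the bottom of the reference tree upwards, using $|\bar y|\ge|I|$ in case 1 and
$|\bar y|\ge|y^j|$ in case 2. Each call then has value at least the number of
kept positions in its piece, less $2^{-\Lambda}$ for every call in its part of
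the tree. The tree has at most $(C_1\Lambda+1)N$ calls, so the outermost plan
has value at least $N/4$. The guarantee follows from~(\ref{eq:round}) and
Lemma~\ref{lem:ref}.

If $\log W>\Lambda^{0.3}$, apply Lemma~\ref{lem:lp} instead to the formula that
contains all splits to depth $4\Lambda$. Its size is
$2^{O(\Lambda^2)}=2^{O(\log^7W)}$. Consider the selection that splits each
regular piece at $a^+$, where $a$ has index $\lfloor m/2\rfloor$ in $I$. Sizes
fall by a factor of at least $5/4$, so this depth suffices. The first and third
counts above show that it loses at most $N/4+12N/\Lambda$ positions.
\end{proof}

\subsection{Putting the pieces together}\label{sec:together}

We first deal with schedules that are not loose. A visit to $v$ that violates
looseness lies in one of the intervals
\[ [d(s,v),\,d(s,v)+10]\qquad\text{or}\qquad[T-d(v,t)-10,\,T-d(v,t)]. \]
A window of length at least $32$ that meets such an interval contains one of its
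two ends. For each of the four ends, keep the window of $v$, if any, that
contains this end and extends farthest into the interval. We obtain four
instances with at most one window per vertex, which together cover all these
visits. Suppose they can be approximated within $\beta'$. Taking the best of
their solutions and that of Theorem~\ref{thm:core} gives the ratio
\begin{equation}\label{eq:fixed}
O(\alpha+\log W+\beta').
\end{equation}

We also use the restricted versions of \cite{CK}. If the windows are covered by
subintervals, and these are divided into classes, then the optimum is at most
the sum of the optima of the classes. Assume $k\ge2$ and put
$\ell=\lceil\log k\rceil$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Divide the windows into $1+\lfloor(\log L)/\ell\rfloor$ classes, so that
lengths within a class differ by a factor of at most $2^\ell$. Scale each class
so that its shortest window has length $32$. Then $W=O(k^2)$, and
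Theorem~\ref{thm:core} gives the ratio $O(\alpha+\ell)$ for that class. The best
class gives $O((1+(\log L)/\ell)(\alpha+\ell))=O(\alpha\log L+\log k)$.

(b) An integer window of positive length is the union of its maximal intervals
of the form $[i2^j,(i+1)2^j]$ with $j\ge0$, and there are at most two of each
length. Class $j$ consists of those with lengths in
$[2^{j\ell},2^{(j+1)\ell})$. Cut them into aligned slots of length $2^{j\ell}$.
Each vertex has $O(k^2)$ slots in a class, so $W=O(k^2)$ after scaling. With one
slot per vertex we have, up to scale, integer windows of length $1$, for which
\cite[Sections 2.2 and 3.1]{CK} gives $\beta'=O(\alpha)$. By~(\ref{eq:fixed}),
each class has ratio $O(\alpha+\ell)$, and we finish as in (a).

Windows of length zero form one more class. Scale all data to even integers, and
replace each instant $\theta$ by $[\theta,\theta+1]$. By parity, a schedule
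remains feasible when its visits are moved back to the original instants. So the
same argument applies to this class.

(c) Scale so that $\lmin=1$. Cover each window $[R,R']$ by $[R,R+1]$,
$[R'-1,R']$ and, if it has positive length, $[\lceil R\rceil,\lfloor R'\rfloor]$.
Part (b) applies to the intervals of the third kind. The others give at most
$2k$ windows of equal length per vertex, and~(\ref{eq:fixed}) applies to them
with $\beta'=\beta$.

In every case $W=O(k^2)$. If $k\le2^{(\log n)^{1/4}}$, then
$\log W\le\Lambda^{0.3}$. The running times follow from Theorem~\ref{thm:core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Contract the strong components. Replace each labeled component by a path with
one node for each of its labels. Reachability partially orders the labeled
nodes, and we seek a chain with many labels. Number these nodes in a
topological order. Labels play the role of vertices, and node $j$ gives its
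label the window $[4j,4j+1]$, so $W=4k$.

The points are the pairs $(j,\theta)$ with $\theta\in[4j,4j+1]$, together with a
least point $p_0$ and a greatest point $q_0$. Put
$(i,\theta)\preceq(j,\theta')$ if $i$ strictly precedes $j$ in the partial
order, or if $i=j$ and $\theta\le\theta'$. The events are $(j,4j)$ and
$(j,4j+1)$. For the reference schedule, take one node $j$ for each label on an
optimal chain, at time $4j+\frac12$, and make each position its own run.

Reference times differ from event times. Lemma~\ref{lem:reg} holds with $a^-$
and $a^+$ the two events of the node. Lemma~\ref{lem:direct} holds with
$\alpha=1$, by trying each single node. The proof of Theorem~\ref{thm:core} uses
the graph and the window lengths only through these facts, so it applies
unchanged.
\end{proof}

\subsection{Why the dependence on $k$ cannot be improved}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
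For some constant $\gamma>0$, it is NP-hard to distinguish $3$-colorable graphs
from graphs in which every $3$-coloring leaves at least a $\gamma$ fraction of
the edges monochromatic \cite{Pet}. Given such a graph, let $U$ consist of the
\emph{cells} $(u,i)$, where $u$ is a vertex or an edge and $i\in\mathbb Z_3$.
Each edge $e=uv$ defines a $3\times3$ array of cells, with rows $u,v,e$. Its
three rows and three columns are \emph{tests}, counted with multiplicity.

In the yes case, extend a proper coloring $\chi$ by giving each edge the color
missing at its ends. Color the cell $(u,i)$ with $\chi(u)+i$. Every test then
contains all three colors. In the no case, for every $Y\subseteq U$, at least a
$\gamma/6$ fraction of the tests do not contain exactly one cell of $Y$. Indeed,
color $u$ with $i$ if $(u,i)$ is the only cell of $Y$ in its row, and
arbitrarily if there is no such $i$. An edge is properly colored if its six
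tests each meet $Y$ once.

\emph{The instance.} Put $H=\lfloor\log_3k\rfloor$ and $\ell_j=(3|U|)^j$, and
identify $U$ with $\{0,\dots,|U|-1\}$. Take a complete ternary tree of height
$H$, with the children of each node indexed by colors. A node of height $j\ge1$
is at distance $\ell_{j-1}$ from the leaves below it. Each word
$(u_H,\dots,u_1)\in U^H$ names the unit \emph{slot} starting at
$\ell_H+\sum_j3u_j\ell_{j-1}$. Fixing $u_H,\dots,u_{j+1}$ gives a \emph{block}
of height $j$. It spans time at most $\ell_j$, and its sub-blocks are separated
by gaps of at least $2\ell_{j-1}$. For fixed endpoints, let $s=t$ be the root
and let $T=3\ell_H$.

A \emph{pattern} in a block of height $0$ is its slot. A pattern in a higher
block consists of a test and a pattern in each of the three sub-blocks that the
test names. For each leaf and each pattern of height $H$, attach a customer to
the leaf by an edge of length zero. Its windows are the $3^H\le k$ slots of the
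pattern. Other vertices have no windows. For fixed $k$, the instance has
polynomial size.

In the yes case, spend slot $(u_H,\dots,u_1)$ at the leaf given by the colors of
these cells. The gaps suffice for travel. Every test contains every color, so
every customer is served.

\emph{The no case.} Fix a schedule. Leaves in different subtrees of height $j$
are at distance at least $2\ell_j$. So the visits in a block $B$ of height $j$
lie in one such subtree. Assign this subtree to $B$, making consistent arbitrary
choices for blocks without visits. For a leaf $z$ of this subtree, let $f_B(z)$
be the probability that a random pattern in $B$ contains a slot assigned to $z$.
Let $F_B$ and $Q_B$ be the averages of $f_B$ and $f_B^2$ over these leaves, and
put $\Psi_B=Q_B+6F_B\le7F_B$. The fraction of customers served is at most the
value of $F$ for the top block.

Suppose $j\ge1$. For $u\in U$, let $g_u(z)$ be the value of $f$ for sub-block
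$u$ if $z$ lies in its subtree, and $0$ otherwise. For fixed $z$ and a random
test, let $S_1$ be the sum of its three values $g_u(z)$, and let $S_2$ be the
sum of their pairwise products. Put $\mu=\Ex S_1$. The three subpatterns are
independent, so
\[ f_B(z)=\Ex\Big[1-\prod_{u\in\text{test}}(1-g_u(z))\Big]\le\mu-\tfrac23\Ex S_2 . \]
Write $\langle\cdot\rangle$ for the average over $z$, and use a bar for the
average over the sub-block named by a random cell of a random test. Each
sub-block has one third of the leaves. Hence $\langle\mu\rangle=\bar F$ and
$\langle\Ex S_1^2\rangle=\bar Q+2\langle\Ex S_2\rangle$. It follows that
\[ F_B\le\bar F-\tfrac23\langle\Ex S_2\rangle,\qquad
Q_B\le\langle\mu^2\rangle=\bar Q+2\langle\Ex S_2\rangle-\langle\mathrm{Var}\,S_1\rangle , \]
and so $\Psi_B\le\bar\Psi-\langle\Ex S_2+\mathrm{Var}\,S_1\rangle$.

For fixed $z$, take $Y=\{u:g_u(z)\ge\mu/4\}$. A test that misses $Y$ has
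$(S_1-\mu)^2\ge\mu^2/16$. A test that meets $Y$ at least twice has
$S_2\ge\mu^2/16$. Thus $\Ex S_2+\mathrm{Var}\,S_1\ge\gamma\mu^2/96$. Since
$\langle\mu^2\rangle\ge F_B^2\ge\Psi_B^2/49$, we obtain
$\Psi_B+\gamma'\Psi_B^2\le\bar\Psi$, where $\gamma'=\gamma/4704$.

Let $\psi_j$ be the largest $\Psi_B$ at height $j$. Then $\psi_0=7$ and
$\psi_j+\gamma'\psi_j^2\le\psi_{j-1}$. Therefore
$1/\psi_j\ge1/\psi_{j-1}+\gamma'/2$, and the schedule serves an
$O(1/H)=O(1/\log k)$ fraction of the customers.

For labeled walks, create a node for each pair of a leaf and a slot, labeled by
the customers that can be served there and then. Add an arc to a node with a
later slot whenever the trip fits between the starts of the two slots. Each
label occurs at most $k$ times, every path gives a schedule, and the schedule of
the yes case is a path.
\end{proof}

\section{Conclusions}

Three questions remain open.
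\begin{itemize}
\item Can the ratio $O(\log k)$ be achieved in polynomial time for every $k$?
Our algorithm covers $k\le2^{(\log n)^{1/4}}$, and the $O(\log n)$ bound of
\cite{BN} covers $k\ge n^{\Omega(1)}$.
\item Is $\beta=O(1)$? By \cite{CK}, this would follow from a polynomial-time
constant-factor approximation for orienteering with deadlines. It would remove
the last dependence on $n$ from the ratios in Theorem~\ref{thm:main}.
\item Is there a deterministic algorithm with the same guarantees, or one with a
practical running time?
\end{itemize}

\end{document}
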